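# A Square-Root Proof of Propensity Non-Identifiability for Biased Positive Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Positive-Unlabeled (*PU*) learning, the *propensity score* is the probability that a positive instance with given features receives a label. Gerych et al. (2022) showed that an unrestricted propensity score is not identifiable under the Positive Subdomain, Positive Function, or Irreducibility assumptions. We prove all three cases with one substitution: replace the class posterior by its square root, and move the remaining factor into the propensity score. The proof takes a few lines. It also shows that identification fails at every model whose classes overlap, whatever the true propensity score. We then characterize the failures among models without overlap, and derive the other identifiability results of Gerych et al. from the same starting point.

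## Introduction

A PU dataset records that some instances are positive and says nothing about the rest. For example, a registry may list confirmed cases of a disease without listing anyone as healthy. If one district reports few cases, the disease may be rare there, or it may be rarely confirmed. Telling these explanations apart requires the propensity score.

Gerych et al. (2022) ask whether the standard PU assumptions on the class distributions determine this score. Their main theorem (their Theorem 2) says that three of the four do not. They complement it with two settings in which the score is determined, called *Local Certainty* and *Probabilistic Gap*. Their other two numbered theorems are quoted from Bekker, Robberechts, and Davis (2019).

The data reveal only the product of the propensity score $e$ and the class posterior $\eta$. The work in the theorem is therefore to factor this product in a second way while preserving the assumption on the classes. The key idea of our proof is the identity

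$$e\cdot\eta=(e\sqrt{\eta})\cdot\sqrt{\eta}.$$

Each of the three assumptions says that $\eta$ reaches or approaches $1$ somewhere, and a square root cannot undo that.

Our contributions are as follows:

- We give one short, self-contained proof of all three cases, valid for every propensity score and every distribution with class overlap.
- We determine exactly when identification fails without class overlap.
- We show that the same substitution gives non-identifiability under invariance of order, and turns unbiased labeling into Probabilistic Gap labeling.

## Related Work

The factorization of the label probability goes back to Elkan and Noto (2008), and its ambiguity is well known. Bekker, Robberechts, and Davis (2019) explain informally that a low propensity can be confused with a low class probability. Weng and Engelhard (2026) note that the two factors can be rescaled by a constant or swapped. When both factors are logistic, the swap is the only ambiguity (Shajarisales, Spirtes, and Zhang 2020; Furmańczyk et al. 2023). Neither operation generally preserves the assumptions studied here. Rescaling moves the supremum of the posterior away from $1$, and swapping works only when the propensity score itself reaches or approaches $1$.

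The closest argument to ours, and the source of the idea of taking roots, is the proof of Proposition 1 in Gerych et al. (2022). It uses roots of the *label* posterior as candidate class posteriors. These candidates have a purely positive region only if some region is labeled with certainty. Taking the root of the *class* posterior removes that requirement.

Gerych et al. defer the proof of their Theorem 2 to an appendix that is absent from the version available to us. We therefore cannot compare the two proofs line by line or exclude overlap between them. Our comparisons are with their main text and the works above.

## Preliminaries

Let $\mathcal X$ be a space of attribute vectors with at least two points. All sets and functions below are measurable. A *model* consists of a distribution $\mu$ on $\mathcal X$, a class posterior $\eta:\mathcal X\to[0,1]$, and a propensity score $e:\mathcal X\to(0,1]$. The class prior $\pi=\int\eta\,d\mu$ is unknown and lies in $(0,1)$.

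An instance $x\sim\mu$ is positive ($y=1$) with probability $\eta(x)$. A positive instance is labeled ($\ell=1$) with probability $e(x)$, and a negative instance is never labeled. The label posterior is thus

$$h(x)=p(\ell=1\mid x)=e(x)\,\eta(x).\tag{1}$$

Only $(x,\ell)$ is observed. Two models give the same observed distribution exactly when they share $\mu$ and, almost everywhere (a.e.), $h$. We call such models *equivalent*. Since $e>0$, equivalent models share the set

$$S=\{\eta>0\}=\{h>0\}$$

up to a null set. Outside $S$ there are no positives, and the value of $e$ is immaterial. The propensity score is *identifiable* in a scenario if any two equivalent models in that scenario have the same $e$ a.e. on $S$.

Call a region $A$ *pure* if $\mu(A)>0$ and $\eta=1$ a.e. on $A$. The four standard scenarios (Bekker and Davis 2020) are:

- **Local Certainty:** $\eta\in\{0,1\}$ a.e.
- **Positive Subdomain:** some region defined by a partial attribute assignment is pure.
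- **Positive Function:** some region, defined by an arbitrary function, is pure.
- **Irreducibility:** the negative distribution $P_0$ is not a mixture giving positive weight to the positive distribution $P_1$.

Irreducibility has the standard restatement (see Scott, Blanchard, and Handy 2013)

$$\operatorname{ess\,sup}\eta=1.\tag{2}$$

Indeed, by subtracting and normalizing, $P_0$ is such a mixture exactly when $P_0\ge\gamma P_1$ for some $\gamma\in(0,1)$. The densities of $P_0$ and $P_1$ with respect to $\mu$ are $(1-\eta)/(1-\pi)$ and $\eta/\pi$. So a mixture exists exactly when $1-\eta\ge c\eta$ a.e. for some $c>0$, that is, when $\eta\le 1/(1+c)$ a.e. for some $c>0$. This is the negation of (2). In particular, a model with a pure region is irreducible.

We can now prove the main theorem. Its first sentence is Theorem 2 of Gerych et al. (2022).

**Theorem 1.** *An arbitrary propensity score $e:\mathcal X\to(0,1]$ is not identifiable in the Positive Subdomain, Positive Function, or Irreducibility scenario. In fact, every model in any of these scenarios is equivalent to a model in the same scenario whose propensity score is strictly smaller throughout the overlap $\{0<\eta<1\}$.*

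*Proof.* Keep $\mu$, change nothing outside $S$, and on $S$ put

$$\eta'=\sqrt{\eta},\qquad e'=e\sqrt{\eta}.\tag{3}$$

Then $0<e'\le 1$, and $\eta'$ takes each of the values $0$ and $1$ exactly where $\eta$ does. So this is a model with the same pure regions. Since $\eta\le\eta'\le1$, condition (2) is preserved as well. The two models are equivalent because $e'\eta'=e\eta$, yet $e'<e$ on the overlap.

The overlap can have positive mass in all three scenarios: take a region $A$ defined by one attribute value, any $\mu$ with $0<\mu(A)<1$, and $\eta=1$ on $A$ and $\eta=1/4$ elsewhere. □

Table 1 illustrates the substitution on this example.

| | $\eta$ | $e$ | $\eta'$ | $e'$ | $h=e\eta=e'\eta'$ |
|---|---|---|---|---|---|
| $x\in A$ | $1$ | $1/2$ | $1$ | $1/2$ | $1/2$ |
| $x\notin A$ | $1/4$ | $1/2$ | $1/2$ | $1/4$ | $1/8$ |

*Table 1: Two equivalent models, each satisfying all three assumptions.*

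The proof is unaffected by the usual variations in the definitions. Gerych et al. also describe the distinguished region as one of zero Bayes error, meaning that $\eta\in\{0,1\}$ there. Substitution (3) leaves every such region unchanged, however the region is specified. The theorem also holds under case-control sampling, since $p(x)$ and $p(x\mid\ell=1)$ are determined by the distribution of $(x,\ell)$.

This completes the proof of the main theorem. The next two sections treat the results that surround it.

## Identification Under Local Certainty

We first recover the positive result of Gerych et al. for separable classes.

**Proposition 1.** *In the Local Certainty scenario, the propensity score is identifiable, and $e=h$ a.e. on $S$.*

*Proof.* We have $\eta=1$ a.e. on $S$. Apply (1). □

By Bayes' rule, $h$ is the quantity $p(\ell=1)\,p(x\mid\ell=1)/p(x)$ in their Equation 7.

Proposition 1 requires the learner to *know* that the classes are separable. Suppose instead that they happen to be separable, but the learner assumes only one of the three weaker scenarios. These are the only models at which Theorem 1 gives no second propensity score. To describe them, call a region *admissible* if the scenario allows it as the distinguished region. Under Positive Subdomain, it must be defined by a partial attribute assignment. Under the other two scenarios, every region is admissible.

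**Proposition 2.** *Fix a scenario from Theorem 1 and a model in it with $\eta\in\{0,1\}$ a.e. Let $U=S\cap\{e<1\}$. The scenario contains an equivalent model with a different propensity score if and only if $\mu(U\setminus A)>0$ for some admissible pure region $A$.*

*Proof.* We ignore null sets. Given such an $A$, swap the two factors on $U\setminus A$, setting $\eta'=e$ and $e'=1$ there. This changes the propensity score but not the product. The region $A$ stays pure, so the scenario still holds, and the new prior lies in $[\mu(A),\pi]\subset(0,1)$.

Conversely, suppose that every admissible pure region contains $U$, and let $(\mu,\eta',e')$ be an equivalent model in the scenario. Any subset of $S=\{\eta'>0\}$ with positive mass is pure for $\eta$, so it contains $U$ if it is admissible. Under Positive Subdomain or Positive Function, apply this to an admissible pure region of $\eta'$. Under Irreducibility, apply it to the sets $\{\eta'>1-1/n\}$ for $n\ge1$, which have positive mass by (2). In either case, $\eta'=1$ on $U$. On $S\setminus U$, the equation $e'\eta'=h=1$ also forces $\eta'=1$. Hence $e'=h=e$ on $S$. □

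Together, Theorem 1 and Proposition 2 decide identification at every model in the three scenarios.

## Identification Under a Probabilistic Gap

When the classes overlap, one can try to restore identifiability by restricting the labeling mechanism. A common restriction is *invariance of order* (Kato, Teshima, and Honda 2019), under which $h$ ranks instances in the same order as $\eta$. Proposition 1 of Gerych et al. says that this does not suffice under Positive Function. Our substitution proves this for all three scenarios.

**Proposition 3.** *Theorem 1 remains true when invariance of order is added to each scenario.*

*Proof.* Substitution (3) changes neither $h$ nor the order induced by the class posterior. The models of Table 1 satisfy invariance of order. □

Gerych et al. therefore impose the stronger Probabilistic Gap condition: $e=k\eta$ on $S$ for an unknown constant $k\in(0,1]$. The following calculation is theirs. We note that it needs only Irreducibility in place of Positive Function.

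**Proposition 4.** *Among irreducible models satisfying the Probabilistic Gap condition, the propensity score is identifiable, and on $S$*

$$e=\sqrt{h\cdot\operatorname{ess\,sup}h}.$$

*Proof.* By (1), $h=k\eta^2$. By (2), $\operatorname{ess\,sup}h=k$. Thus $e=k\eta=\sqrt{kh}$ on $S$. □

The square root here is the same as the one in Theorem 1. Substitution (3) sends an unbiased model, with posterior $\eta$ and constant propensity $k$, to the Probabilistic Gap model with posterior $\sqrt\eta$ and propensity $k\sqrt\eta$. Every Probabilistic Gap model arises in this way, as squaring its posterior shows. The two labeling assumptions therefore generate exactly the same observed distributions. Under Irreducibility each identifies a propensity score, and the two scores disagree wherever the classes overlap.

## Conclusion

Non-identifiability under the three standard assumptions follows from moving a factor $\sqrt\eta$ from the class posterior to the propensity score. This preserves the observed distribution, the pure regions, irreducibility, and the ranking of instances, while changing the propensity score at every point of overlap. It also shows that choosing between unbiased and Probabilistic Gap labeling requires information beyond the PU data, such as the class prior or knowledge of how the labels were collected.
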